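# A dimension threshold for estimating the Spectral-Grassmann Wasserstein metric between linear Gaussian systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral-Grassmann Wasserstein metric (SGOT) compares dynamical systems through the leading eigenvalues and spectral projectors of their transfer operators. Its known estimation rate is dimension-free, but it requires the discarded part of the operator to vanish as the sample grows. We study what happens when that part stays fixed.

We consider discrete-time linear Gaussian systems in dimension $d$, with the linear kernel, a known invariant covariance of bounded trace, and $n$ independent snapshot pairs. The retained eigenvalues are separated and have modulus at least $\nu$. The discarded part has norm at most $\rho<\nu$.

Under an effective-rank bound, and when the leading eigenfunctions lie among the top principal components, there is a sharp threshold at $d=\nu^2n$. Below it, the minimax error is of order $n^{-1/2}$. Above it, every estimator is polynomially slower, and we attain the error $n^{-\log(\nu/\rho)/\log(d/(\rho^2n))}$. This is optimal up to constants for $d\ge n\sqrt{\log n}$. For smaller $d$, a gap of $O((n/d)^2)$ remains in the exponent. If the covariance is unknown, the minimax error stays bounded away from zero once $d\ge 2n+3$, already for Ornstein–Uhlenbeck diffusions.

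## 1 Introduction

Classifying, clustering or averaging dynamical systems requires a distance that can be computed from data. Germain et al. (2025) introduced SGOT for this purpose. They keep a few leading spectral components of each transfer operator, represent them in a common reproducing kernel Hilbert space (RKHS), and match them by optimal transport.

**Estimating the SGOT metric.** Theorem 2 of Germain et al. (2025) bounds the error from $n$ independent snapshot pairs by
$$\varepsilon_n=n^{-\frac{\alpha-1}{2(\alpha+\beta)}}.$$
Here $\alpha$ measures the regularity of the leading eigenfunctions and $\beta$ the decay of the covariance spectrum. The state dimension does not appear. However, the theorem assumes that the generator spectrum is cut at a depth of order $\log n$, so that the discarded part is polynomially small. A fixed system with a fixed rank does not meet this condition for large $n$. We ask whether a fixed spectral gap can replace it.

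**Left and right eigenfunctions.** A spectral projector consists of a right eigenfunction and a left eigenfunction, also called a mode. The regularity assumption constrains only the first, while SGOT depends on both. In a non-normal system, the mode records how the slow variable propagates through all other variables. This includes variables of very small variance, to which the kernel gives almost no weight. We show that their number governs the difficulty of estimation.

**Limits of operator learning.** The closest lower bounds concern the operator norm (Kostic et al., 2023), eigenvalues (Dhor & Chen, 2026), or a whole high-dimensional model (Zhang et al., 2024). They do not address a distance whose eigenvalues and right eigenfunctions are already known. Appendix A discusses this literature and the origins of our tools.

**Contributions.** We work with linear Gaussian systems, independent pairs and the linear kernel, which is the kernel used in the experiments of Germain et al. (2025). Under the assumptions of Section 3, which include a known invariant covariance and an effective-rank bound, we give **an estimator that needs only a fixed spectral gap** and **a lower bound for all estimators**.

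For the most regular eigenfunctions, the two bounds locate the loss of the parametric rate exactly at $d=\nu^2n$. For every regularity $\alpha>1$, they match up to constants when $d\ge n\sqrt{\log n}$, and they show that uniform consistency is possible if and only if $d\le n^{1+o(1)}$. The lower bound rests on an exact identity that turns one derivative of the power of a test into many higher derivatives. Finally, a continuous-time example shows that the depth condition cannot be deleted from the theorem of Germain et al. (2025).

## 2 Background

**Linear Gaussian systems.** Let the state $X\in\mathbb R^d$ have invariant law $N(0,\Sigma)$ with $\Sigma\succ0$, and write $X=\Sigma^{1/2}x$. In these whitened coordinates, one transition is
$$y=Mx+(I-MM^\top)^{1/2}g,\qquad x,g\sim N(0,I)\text{ independent},\qquad \|M\|\le1. \tag{1}$$
The transfer operator maps the observable $a^\top x$ to $(M^\top a)^\top x$. The RKHS of the kernel $X^\top X'$ consists of the observables $h^\top X$, and we identify it with $\mathbb C^d$.

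**Spectral decomposition.** Let $\nu_1,\dots,\nu_r$ be the leading eigenvalues of $M$, assumed simple. Choose
$$M^\top a_j=\nu_ja_j,\qquad Mv_j=\nu_jv_j,\qquad \|a_j\|=1,\qquad a_i^\top v_j=\delta_{ij}.$$
On the RKHS, the leading part of the operator is $T=\sum_j\nu_j\psi_j\xi_j^\top$. Its right eigenfunctions are $\psi_j=\Sigma^{-1/2}a_j$ and its modes are $\xi_j=\Sigma^{1/2}v_j$.

**The SGOT metric.** Let $\mathcal V_j$ be the line spanned by the matrix $\psi_j\xi_j^\top$, and put $\mu(T)=\frac1r\sum_j\delta_{(\log\nu_j,\mathcal V_j)}$. Given $p\ge1$ and $\eta\in(0,1)$, the metric is $d_{\mathcal S}(T,T')=W_p(\mu(T),\mu(T'))$, with ground distance
$$d_\eta\big((\lambda,\mathcal V),(\lambda',\mathcal V')\big)=\eta|\lambda-\lambda'|+(1-\eta)\,d_{\mathcal G}(\mathcal V,\mathcal V').$$
Here $d_{\mathcal G}$ is the Hilbert–Schmidt distance between orthogonal projectors. For these lines, $d_{\mathcal G}^2=2-2\cos^2\angle(\psi,\psi')\cos^2\angle(\xi,\xi')$. Hence
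$$\sin\angle(\xi,\xi')\le d_{\mathcal G}/\sqrt2\le\sin\angle(\psi,\psi')+\sin\angle(\xi,\xi'). \tag{2}$$

## 3 Minimax estimation of SGOT

**Problem setting and assumptions.** Fix $0<\rho<\nu<1$, $r\ge1$, $\alpha\in(1,\infty]$, $\beta\in(0,1]$ and $R\ge r/(1-\nu)$.

**(B1, Sampling and covariance)** Each system follows (1) and provides $n$ independent pairs. The covariance $\Sigma$ is known. It satisfies $\operatorname{tr}\Sigma\le R$, $\lambda_i(\Sigma)\le Ri^{-1/\beta}$ and $\lambda_{r+1}(\Sigma)\ge1/R$.

**(B2, Fixed gap)** We have $|\nu_j|\ge\nu$, $|\arg\nu_j|\le\pi-1/R$, and $|\nu_i-\nu_j|\ge1/R$ for $i\ne j$. The orthogonal projector $\Pi$ onto $V=\operatorname{span}(a_j)$ satisfies $\|(I-\Pi)M^\top\|\le\rho$.

The other eigenvalues then have modulus at most $\rho$. Consequently $V$ is closed under conjugation, $\Pi$ is real, and $\|M(I-\Pi)\|\le\rho$.

**(B3, Regularity)** We have $\|(R\Sigma)^{-\alpha/2}a_j\|\le1$. For $\alpha=\infty$, this means that $a_j$ lies in the span of the principal components of variance at least $1/R$, and we set $\varepsilon_n=n^{-1/2}$.

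For finite $\alpha$, this is the source condition of Germain et al. (2025), up to constants.

**(B4, Effective rank)** We have $\|M\|_F\le(n+d)/(\sqrt n\log n)$.

This holds whenever $\|M\|_F^2\le d/\log^2n$. It is automatic if $d\ge n\log^2n$ or $d\le n/\log^2n$.

Fix any $\Sigma$ as in (B1). The *minimax error* $\mathfrak R$ is the infimum of all $u$ for which some estimator satisfies
$$\mathbb P\big(|\widehat d-d_{\mathcal S}(T,T')|>u\big)\le1/4$$
for every pair of systems with covariance $\Sigma$ that obey (B1)–(B4).

We write $\chi=d/n$ and $(m)_s=m(m-1)\cdots(m-s+1)$. Constants in $\lesssim$ may depend on the fixed parameters, including $\epsilon,\delta,\varrho$ below. They never depend on $n$, $d$, $\Sigma$ or $M$, and neither does the meaning of "large $n$". Define
$$\gamma(\chi)=\frac{\log(\nu/\rho)}{\log\big((\chi\vee\nu^2)/\rho^2\big)},\qquad t_*=\frac{\log n}{\log\big((\chi\vee\nu^2)/\rho^2\big)}.$$
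Thus $n^{-\gamma(\chi)}=(\rho/\nu)^{t_*}$, and $\gamma(\chi)=1/2$ for $\chi\le\nu^2$.

**Estimator.** Let $w_j\in V$ be the dual basis, defined by $a_i^\top w_j=\delta_{ij}$, and let $B=(I-\Pi)M$. Since $\Pi v_j=w_j$, we have $Bv_j=\nu_j(v_j-w_j)$. By (B2),
$$\|B^s\|\le\rho^{s-1}\quad(s\ge1),\qquad v_j=\sum_{s\ge0}\nu_j^{-s}B^sw_j. \tag{3}$$
We estimate this series term by term.

The *cut-off step* on $m$ pairs returns the $r$ eigenpairs of largest modulus of $J\big(\frac1m\sum_ix_iy_i^\top\big)J$. Here $J$ projects onto the principal components of variance at least $\tau=m^{-1/(\alpha+\beta)}/R$.

Fix $\epsilon\in(0,1)$. Set $n_0=\lfloor\epsilon n/2\rfloor$ if $\chi\le(1-\epsilon)\nu^2$, and $n_0=\lfloor n/\log n\rfloor$ otherwise.

1. Run the cut-off step on all pairs to obtain $(\widehat\nu_j,\widehat a_j)$. Put $\widehat\psi_j=\Sigma^{-1/2}\widehat a_j$.
2. Run it on the first $n_0$ pairs to obtain $(\widetilde\nu_j,\widetilde a_j)$, labelled by the nearest $\widehat\nu_j$. Form their projector $\widetilde\Pi$ and dual basis $\widetilde w_j$.
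3. On the other $m=n-n_0$ pairs, put $Z_i=(I-\widetilde\Pi)y_ix_i^\top$, $U_0=I$, and
$$U_s=\frac1{(m)_s}\sum_{i_1,\dots,i_s\text{ distinct}}Z_{i_s}\cdots Z_{i_1},\qquad \widehat\xi_j=\Sigma^{1/2}\sum_{s=0}^{\lceil t_*\rceil}\widetilde\nu_j^{-s}U_s\widetilde w_j.$$

The triples $(\widehat\nu_j,\widehat\psi_j,\widehat\xi_j)$ define a measure $\widehat\mu$. For two systems, set $\widehat d=W_p(\widehat\mu,\widehat\mu')$.

**Statistical guarantees.**

**Theorem 1.** *Let (B1)–(B4) hold and fix $\epsilon,\delta\in(0,1)$. If $n$ is large and $|\chi/\nu^2-1|\ge\epsilon$, then with probability at least $1-\delta$,*
$$|\widehat d-d_{\mathcal S}(T,T')|\lesssim\varepsilon_n+n^{-\gamma(\chi)}.$$
*If $|\chi/\nu^2-1|<\epsilon$, the same bound holds with the last term multiplied by $\log n$.*

*Sketch of proof.* The statistic $U_{s+1}$ has noise $n^{-1/2}\chi^{s/2}$ in each direction once $\chi\ge\nu^2$. Stopping (3) at $t$ costs $(\rho/\nu)^t$, and the two effects balance at $t_*$. The full proof is in Appendix B.

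**Lower bounds.** The next result holds for each covariance allowed by (B1), however fast its spectrum decays.

**Theorem 2.** *Under (B1)–(B4), $\mathfrak R\gtrsim n^{-1/2}$ for large $n$. Moreover, fix $\varrho\in(0,\rho]$ and $\epsilon>0$. If $n$ is large and $\chi\ge(2+\epsilon)\varrho^2$, then*
$$\mathfrak R\gtrsim n^{-\gamma_\varrho(\chi)},\qquad \gamma_\varrho(\chi)=\frac{\log(\nu/\varrho)}{\operatorname{arccosh}\big(\chi/(2\varrho^2)\big)}.$$
*Both bounds remain true if the estimator is given the leading eigenvalues and right eigenfunctions.*

*Sketch of proof.* The slow variable reaches a second principal component through a chain of $k$ randomly oriented directions. This moves the mode by about $(\varrho/\nu)^k$. By rotation invariance, the sensitivity of any test to this connection equals a sum of higher derivatives indexed by walks on the chain. A walk of length $m$ has about $d^m$ equal copies, while its derivative costs about $n^{m+1}$ in information. Summing over walks gives the exponent. The full proof is in Appendix C.

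**Corollary 3.** *Assume (B1)–(B4), fix $\epsilon\in(0,1)$, and let $n$ be large.*

1. *If $\alpha=\infty$ and $d\le(1-\epsilon)\nu^2n$, then $\mathfrak R\asymp n^{-1/2}$.*
2. *If $d\ge(1+\epsilon)\nu^2n$, then $\mathfrak R\ge n^{-1/2+c}$ for a constant $c>0$.*
3. *If $d\ge n\sqrt{\log n}$, then $\mathfrak R\asymp n^{-\gamma(d/n)}$.*
4. *Along any sequence $d=d(n)$, we have $\mathfrak R\to0$ if and only if $d\le n^{1+o(1)}$.*

*Proof.* Part 1 follows directly from the theorems. For $z>2$ we have
$$0\le\log z-\operatorname{arccosh}(z/2)\le4/z^2. \tag{4}$$
Indeed, if $z=\ell+1/\ell$ with $\ell\in(0,1)$, the difference is $\log(1+\ell^2)$, and $\ell\le2/z$.

By (4), $\gamma_\varrho((1+\epsilon)\nu^2)<1/2$ for a small fixed $\varrho$. Since $\gamma_\varrho$ decreases in $\chi$, part 2 follows.

Also by (4), $\gamma_\rho(\chi)-\gamma(\chi)=O(\chi^{-2})$ as $\chi\to\infty$. In part 3 this difference is $O(1/\log n)$, and $\varepsilon_n\le n^{-\gamma(\chi)}$, so the two theorems match.

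If $d\le n^{1+o(1)}$, the bound of Theorem 1 tends to zero. If $d\ge n^{1+s}$ along a subsequence for some $s>0$, part 3 gives $\mathfrak R\gtrsim(\rho/\nu)^{1/s}$ there. ∎

In particular, a polynomial rate such as $\varepsilon_n$ requires $d=O(n)$. For fixed $\chi>\nu^2$ our two exponents differ. For example, with $\nu=0.8$, $\rho=0.5$, $d=2n$ and $\alpha=\infty$, they give $n^{-0.228}\lesssim\mathfrak R\lesssim n^{-0.226}$.

**Unknown invariant law.** Theorem 1 is consistent with far fewer samples than dimensions. This depends on knowing $\Sigma$.

**Theorem 4.** *Let $r=1$ and $R\ge3^{1/\beta}$. There is $c>0$ such that the following holds for all $n\ge2$ and $d\ge2n+3$. For every estimator that is not given the covariances, there are two elliptic Ornstein–Uhlenbeck diffusions on $\mathbb R^d$, each observed through $n$ independent pairs at lag one, for which*
$$\mathbb P\big(|\widehat d-d_{\mathcal S}(T,T')|>c\big)>1/4.$$
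*Each satisfies (B1)–(B4), except that its covariance is unknown. With the linear kernel, they also satisfy the hypotheses of Theorem 2 of Germain et al. (2025), with uniform constants, apart from the depth condition on $\lambda_{r_k}$.*

The proof is in Appendix D.

## 4 Conclusion

A fixed spectral gap does not yield a dimension-free rate for SGOT from independent pairs. For linear Gaussian systems under (B1)–(B4), we found the dimension beyond which the parametric rate is impossible, the dimension at which consistency is lost, and the minimax rate for $d\ge n\sqrt{\log n}$. The exact exponent at fixed $d/n>\nu^2$ remains open, as does the threshold for an unknown covariance. Our results are statistical: direct evaluation of the estimator takes $n^{O(\lceil t_*\rceil)}$ matrix products.

## A Related work

**Learning transfer operators.** Kostic et al. (2023) prove minimax bounds in operator norm under regularity of the whole operator. Dhor & Chen (2026) give a parametric lower bound for Koopman eigenvalues. Zhang et al. (2024) show that identifying a latent linear model requires a sample size linear in the observation dimension. Our target is a scalar, and it can be estimated with $n=o(d)$. Germain et al. (2026) use SGOT for dictionary learning and bound a prediction risk. Kostic et al. (2026) combine many time lags of a trajectory. Those lags are not available in independent pairs, and our lower bounds do not cover trajectories.

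**Eigenvectors in high dimension.** For principal components, the cost of estimating a linear functional is controlled by the effective rank of the covariance (Koltchinskii et al., 2020). Theorem 2 shows that this fails for dynamic modes. The condition $\nu>\sqrt{d/n}$ is the analogue of the condition under which a low-rank perturbation of an i.i.d. matrix produces an outlier (Tao, 2013). Chen et al. (2021) study linear functionals of such outlying eigenvectors. Those results concern the spectrum of the observed matrix. Ours constrain every estimator and give rates on the other side of the threshold.

**Origins of the tools.** Estimating matrix powers by products over distinct samples is the method of Kong & Valiant (2017, 2018), who also obtain sublinear sample sizes with it. Bounds based on higher derivatives of the likelihood go back to Bhattacharyya (1946). Differentiating a rotation symmetry is the Ward identity method of mathematical physics. Graph-indexed orthogonal expansions underlie the bounds of Kunisky et al. (2024) and Sohn & Wein (2025) for low-degree polynomials, whereas our argument has no degree restriction. A contrast between known and unknown covariance appears in regression in Verzelen & Gassiat (2018).

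## B Proof of the upper bound

### B.1 Main proof

We prove Theorem 1 using Lemmas 5 and 6 below. By the triangle inequality for $W_p$, it suffices to bound $W_p(\widehat\mu,\mu(T))$ for one system. We match atoms with the same index.

We have $\|\psi_j\|\ge R^{-1/2}$. By (B3) and Jensen's inequality, $\|\psi_j\|\le R^{1/2}$. Since $\psi_j^\top\xi_j=1$, this gives $\|\xi_j\|\ge R^{-1/2}$. The logarithm is uniformly Lipschitz near the $\nu_j$. By (2), it therefore suffices to bound the errors in $\nu_j$, $\psi_j$ and $\xi_j$. Lemma 5 bounds the first two by $C\varepsilon_n$.

**Bias.** Fix $\rho<\rho_1<\rho_2<\rho_3<\nu$, and let $t=\lceil t_*\rceil=O(\log n)$. Condition on the first $n_0$ pairs, in the event of Lemma 5. Put $\widetilde B=(I-\widetilde\Pi)M$. For large $n$,
$$\|\widetilde B^s\|\le\rho_1^{s-1}\quad(s\ge1),\qquad |\widetilde\nu_j|^{-s}\le2\nu^{-s}\quad(s\le t).$$
Telescoping gives $\|\widetilde B^s-B^s\|\lesssim s\rho_1^s\,b_{n_0}$, where $b_{n_0}$ is the rate in Lemma 5. Summing the resulting geometric series and using (3),
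$$\Big\|\sum_{s\le t}\widetilde\nu_j^{-s}\widetilde B^s\widetilde w_j-v_j\Big\|\lesssim b_{n_0}+(\rho/\nu)^t\le b_{n_0}+n^{-\gamma(\chi)}. \tag{5}$$

**Variance.** Set $Q=\max(\rho_3,\sqrt{d/m})$ and $r_0=Q\rho_2/\rho_3$. On the circle $|\zeta|=r_0$, the resolvent $G=(\zeta-\widetilde B)^{-1}$ satisfies $\|G\|\lesssim1/r_0$ by its Neumann series.

Assumption (B4) gives $\|M\|_F\lesssim Q^2\sqrt m/\log n$. Since $G=\zeta^{-1}(I+\widetilde BG)$,
$$\|G\|_F\le\frac{\sqrt d+\|M\|_F\|G\|}{r_0}\le\frac{\rho_3}{\rho_2}\sqrt m\Big(1+\frac C{\log n}\Big)=:\sqrt F.$$

Write $W_i=Z_i-\widetilde B$ and
$$S_l=\frac1{(m)_l}\sum_{i_1,\dots,i_l\text{ distinct}}W_{i_l}GW_{i_{l-1}}\cdots GW_{i_1}.$$
Expand every $Z_i$ in $U_s$ as $\widetilde B+W_i$. The terms with $l$ centred factors form the coefficient of $\zeta^{-s-1}$ in $GS_lG$. Thus
$$U_s-\widetilde B^s=\sum_{l=1}^s\frac1{2\pi i}\oint_{|\zeta|=r_0}\zeta^s\,GS_lG\,d\zeta.$$

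For $l\le t$ and large $n$, we have $F\ge l^3\|G\|^2$ and $(m)_l\ge m^l/2$. Lemma 6 and Minkowski's inequality give, for unit vectors $u,u'$ and $1\le s\le t$,
$$\big\|u^\top(U_s-\widetilde B^s)u'\big\|_{L^2}\lesssim\frac{r_0^{s-1}}{\sqrt m}\sum_{l=1}^s(\rho_3/\rho_2)^{l-1}\lesssim\frac{Q^{s-1}}{\sqrt n}.$$
Apply this to the eigenvectors $u$ of $\Sigma$ and use $\operatorname{tr}\Sigma\le R$. The centred part of $\widehat\xi_j$ then has $L^2$ norm at most
$$Cn^{-1/2}\sum_{s=0}^{t-1}(Q/\nu)^s. \tag{6}$$

**Final bound.** Suppose first that $\chi\le(1-\epsilon)\nu^2$. Then $Q/\nu$ is bounded by a constant below one, so (6) is $O(n^{-1/2})$. Also $b_{n_0}\lesssim\varepsilon_n$.

Otherwise $m=n(1-O(1/\log n))$, so $Q^s\lesssim(\chi\vee\nu^2)^{s/2}$ for $s\le t$. We have $t-1\le t_*$ and
$$n^{-1/2}\big(\sqrt{\chi\vee\nu^2}/\nu\big)^{t_*}=n^{-\gamma(\chi)}.$$
Hence (6) is $O(n^{-\gamma(\chi)}\log n)$. If $\chi\ge(1+\epsilon)\nu^2$, the terms grow geometrically and the logarithm disappears.

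In this second case, $b_{n_0}\lesssim\varepsilon_n$ for finite $\alpha$. For $\alpha=\infty$ we have $b_{n_0}\lesssim\sqrt{\log n/n}$. This is within the claimed bound, because $\gamma(\chi)$ is bounded away from $1/2$ when $\chi\ge(1+\epsilon)\nu^2$. Combining (5), (6) and Markov's inequality completes the proof. ∎

### B.2 Auxiliary results

**Lemma 5.** *Assume (B1)–(B3). Let $b_m=m^{-\alpha/(2(\alpha+\beta))}$, read as $m^{-1/2}$ for $\alpha=\infty$. For large $m$, with probability at least $1-\delta$, the cut-off step satisfies*
$$|\widehat\nu_j-\nu_j|+\|\widehat a_j-a_j\|\lesssim b_m,\qquad\|\Sigma^{-1/2}(\widehat a_j-a_j)\|\lesssim\varepsilon_m$$
*for suitable labels and phases. Its projector is real, and its projector and dual basis are within $Cb_m$ of $\Pi$ and $(w_j)$. Moreover $\|w_j\|\lesssim1$.*

*Proof.* Write $A=M^\top$ and $\Pi^\perp=I-\Pi$. The spectral projectors of $A|_V$ are $\prod_{i\ne j}(A-\nu_i)/(\nu_j-\nu_i)$, of norm at most $(2R)^{r-1}$. So $(a_j)$ is a uniformly well-conditioned basis of $V$. Together with (B3), this gives $\|w_j\|\lesssim1$ and $\|(I-J)\Pi\|\lesssim b_m$.

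Define
$$A_0=A\Pi+(\Pi+J\Pi^\perp)AJ\Pi^\perp.$$
Then $A_0=A$ on $V$, $\|A_0\|\le3$, $\|\Pi^\perp A_0\|\le\rho$, and $\|A_0-JAJ\|\le3\|(I-J)\Pi\|$.

A sample covariance of $m$ centred Gaussian vectors in dimension $k\le m$ has expected operator-norm error $O(\sqrt{k/m})$, relative to the norm of the covariance (Vershynin, 2018, Theorem 4.7.1). Apply this to $(Jx_i,Jy_i)$, noting that $\operatorname{rank}J\le(R/\tau)^\beta$. With probability $1-\delta$, the empirical matrix is within $Cb_m$ of $A_0$.

Let $c_0=\min(1/R,\nu-\rho)/3$. The matrix $A_0$ is block triangular on $V\oplus V^\perp$. Its resolvent is therefore uniformly bounded at distance at least $c_0$ from $\{\nu_1,\dots,\nu_r\}\cup\{|\zeta|\le\rho\}$.

By the resolvent identity, the empirical Riesz projector around each $\nu_j$ is within $Cb_m$ of that of $A_0$, and so has rank one. All other empirical eigenvalues have modulus at most $\rho+c_0$. This proves the first bound and shows that the selected eigenvalues are closed under conjugation. The claims on the projector and dual basis follow from good conditioning.

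Finally, $\widehat a_j$ lies in the range of $J$, so
$$\|\Sigma^{-1/2}(\widehat a_j-a_j)\|\le\tau^{-1/2}\|\widehat a_j-a_j\|+\|\Sigma^{-1/2}(I-J)a_j\|\lesssim\varepsilon_m.\qquad∎$$

**Lemma 6.** *If $\|G\|_F^2\le F$ and $l^3\|G\|^2\le F$, then $\mathbb E|u^\top S_lu'|^2\le8F^{l-1}/(m)_l$ for all unit vectors $u,u'$.*

*Proof.* The $W_i$ are independent and centred, so two index tuples contribute only if one is a permutation of the other. Isserlis' formula gives
$$\mathbb E[W_{ab}W_{a'b'}]=(I-\widetilde\Pi)_{aa'}\delta_{bb'}+\widetilde B_{ab'}\widetilde B_{a'b}.$$
Thus $(m)_l\,\mathbb E|u^\top S_lu'|^2$ is a sum of $2^l\,l!$ diagrams, described as follows. Write the product in an upper row and its conjugate in a lower row. Join the two indices of each upper $W$ to those of a distinct lower $W$, either straight or crossed. Every joining wire carries a contraction.

The wires arrange the $2(l-1)$ copies of $G$ or $\overline G$ and the four end vectors into two paths and some cycles. A path with $k$ matrices contributes at most $\|G\|^k$. A cycle has $k\ge2$ matrices and contributes a trace of modulus at most $F\|G\|^{k-2}$. So a diagram with $c$ cycles contributes at most $\|G\|^{2(l-1)}D^c$, where $D=F/\|G\|^2\ge l^3$.

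Build a diagram by processing the upper factors from right to left. At each step, choose where the right index goes, in at most $2l$ ways. This also determines where the left index goes.

The right wire closes a cycle for at most one choice, and for none at the first step. The left wire never closes a cycle, since its upper neighbour is an end vector or still has a free index. If all steps after the first close cycles, those cycles use every matrix. The first right wire must then join two end vectors, which leaves at most two choices. Therefore
$$\sum_{\text{diagrams}}D^c\le2D^{l-1}+2l\big[(D+2l)^{l-1}-D^{l-1}\big]\le2D^{l-1}+4l^3(D+2l)^{l-2}\le8D^{l-1}.\qquad∎$$

## C Proof of the lower bound

### C.1 Main proof

We prove Theorem 2, first for $r=1$. Let $e_1,e_2$ be eigenvectors of $\Sigma$ with eigenvalues at least $1/R$. The second system is always $M'=\nu e_1e_1^\top$. Every system below has $\nu_1=\nu$ and $a_1=e_1$, so (2) gives
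$$d_{\mathcal S}(T,T')=\sqrt2(1-\eta)\sin\angle(\xi,e_1). \tag{7}$$

**The parametric bound.** Take $M=\nu e_1e_1^\top+\Delta e_2e_1^\top$ with $\Delta\in\{0,cn^{-1/2}\}$. The distance (7) is of order $\Delta$. The Kullback–Leibler divergence from the case $\Delta=0$ is $-\frac n2\log(1-\Delta^2/(1-\nu^2))$. For small $c$, Pinsker's inequality gives $\mathfrak R\gtrsim n^{-1/2}$.

**Hidden chains.** Put $q=\varrho^2/\chi\le1/(2+\epsilon)$. Let $\ell\in(0,1)$ solve $\ell=q(1+\ell^2)$, so that $\log(1/\ell)=\operatorname{arccosh}(\chi/(2\varrho^2))$. Set
$$k=\Big\lceil\frac{\log n}{\log(1/\ell)}\Big\rceil,\qquad L=\Big\lceil\frac{\log n}{\log(1+\epsilon/2)}\Big\rceil,\qquad\theta=\tfrac12\sqrt{1-\nu^2}.$$
Then $k,L=O(\log n)$, $n\ell^k\le1$ and $n(2q)^L\le1$.

Choose orthonormal vectors $u_1,\dots,u_k,u_1',\dots,u_k'$ in $\mathcal K=\{e_1,e_2\}^\perp$. Complete them to an orthonormal basis of $\mathcal K$ with $d'=d-2-2k$ *background vectors*. For an angle $\omega$, define
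$$M_\omega=(\nu e_1+\theta u_1)e_1^\top+\varrho\sum_{i<k}\big(u_{i+1}u_i^\top+u'_{i+1}u_i'^\top\big)+\varrho\,e_2(\sin\omega\,u_k+\cos\omega\,u_k')^\top.$$
We have $\|M_\omega\|=\sqrt{\nu^2+\theta^2}<1$ and $M_\omega^\top e_1=\nu e_1$. The norm on $e_1^\perp$ is $\varrho$, and $\|M_\omega\|_F^2\le2k$. For large $n$, the matrix $OM_\omega O^\top$ therefore satisfies (B2)–(B4) for every orthogonal $O$ fixing $e_1$ and $e_2$.

The leading eigenvector of $M_\omega$ is
$$v=e_1+\frac\theta\nu\sum_{i=1}^k(\varrho/\nu)^{i-1}u_i+\frac\theta\nu(\varrho/\nu)^k\sin\omega\;e_2. \tag{8}$$

**Sensitivity of a test.** Let $\varphi$ be any $[0,1]$-valued function of the sample. With $O$ Haar-distributed on the orthogonal group of $\mathcal K$, put
$$\Phi(M)=\int\mathbb E_{OMO^\top}[\varphi]\,dO=\mathbb E_M[\overline\varphi],$$
where $\overline\varphi\in[0,1]$ is the rotation average of $\varphi$. The function $\Phi$ is smooth on $\{\|M\|<1\}$ and invariant under these conjugations. We claim that, uniformly in $\varphi$ and $\omega$,
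$$\Big|\frac d{d\omega}\Phi(M_\omega)\Big|\le C. \tag{9}$$

Fix $\omega$ and write $M=M_\omega$. Put $E^+(g,h)=gh^\top$ and $E^-(g,h)=hg^\top$. Take a word $w\in\{+,-\}^m$, distinct background vectors $g_1,\dots,g_m$, and a vector $h$ orthogonal to the background. Define the derivative along the corresponding path by
$$\Psi_w(h)=D^{m+1}\Phi(M)\big[e_2g_1^\top,\,E^{w_1}(g_1,g_2),\dots,E^{w_m}(g_m,h)\big].$$
For the empty word, set $\Psi_\emptyset(h)=D\Phi(M)[e_2h^\top]$. Permuting the background vectors fixes $M$, so $\Psi_w(h)$ does not depend on the choice of the $g_i$. For $h\in\mathcal K$, Lemma 7 gives
$$\Psi_w(h)=\Psi_{w+}(M^\top h)+\Psi_{w-}(Mh). \tag{10}$$

Let $h_i=\cos\omega\,u_i-\sin\omega\,u_i'$. Then $\frac d{d\omega}\Phi(M_\omega)=\varrho\Psi_\emptyset(h_k)$, and
$$M^\top h_i=\varrho h_{i-1}\ (i>1),\qquad M^\top h_1=\theta\cos\omega\,e_1,\qquad Mh_i=\varrho h_{i+1}\ (i<k),\qquad Mh_k=0.$$
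The last equality is the reason for using two chains.

Read a word as a walk that starts at $k$, with $+$ a step down and $-$ a step up. Let $\mathcal A$ contain the words of length at most $L$ that stay in $\{1,\dots,k\}$ until a final step to $0$. Let $\mathcal B$ contain the words of length $L$ that stay in $\{1,\dots,k\}$, and let $i(w)$ denote the endpoint. Applying (10) up to $L$ times yields the exact identity
$$\frac d{d\omega}\Phi(M_\omega)=\theta\cos\omega\sum_{w\in\mathcal A}\varrho^{|w|}\Psi_w(e_1)+\varrho^{L+1}\sum_{w\in\mathcal B}\Psi_w(h_{i(w)}). \tag{11}$$

In (11), replace each term with $|w|=m$ by its average over the $(d')_m$ choices of background vectors. Each choice gives a simple path that starts at $e_2$. Its set of directed edges determines both the word and the chosen vectors. We can thus apply Lemma 8 in an orthonormal basis containing $e_1$, $e_2$, the $h_i$ and the background.

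For $m\le L$ and large $n$,
$$\frac{n(n+1)\cdots(n+m)}{(d')_m}\le2n\chi^{-m},$$
because $d\gtrsim n$ and $k,L=O(\log n)$. Therefore
$$\Big|\frac d{d\omega}\Phi(M_\omega)\Big|^2\lesssim n\sum_{w\in\mathcal A}q^{|w|}+n(2q)^L.$$

Give each step of a walk on $\mathbb Z$ the weight $q$. First-passage walks from $1$ to $0$ have total weight $\ell$, the smaller root of $\ell=q+q\ell^2$. Those from $k$ to $0$ have total weight $\ell^k$. The right side is thus at most $n\ell^k+n(2q)^L\le2$, which proves (9).

**Reduction to testing.** By (9), there is a constant $\omega_0\in(0,1)$ such that $|\Phi(M_{\omega_0})-\Phi(M_0)|\le1/4$ for every test.

When $\omega=\omega_0$, equations (7) and (8) give $d_{\mathcal S}\ge\Delta:=c_1(\varrho/\nu)^k$ for every $O$.

When $\omega=0$, only the $\mathcal K$-component $v_{\mathcal K}$ of (8) contributes. It satisfies
$$\mathbb E_O\|\Sigma^{1/2}Ov_{\mathcal K}\|^2\le R\|v_{\mathcal K}\|^2/(d-2)\lesssim1/n.$$
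So $d_{\mathcal S}\le C_1n^{-1/2}$ with probability at least $0.9$ over $O$.

If $\Delta\le3C_1n^{-1/2}$, the parametric bound already gives $\mathfrak R\gtrsim\Delta$. Otherwise, suppose that an estimator has error at most $\Delta/4$ with probability at least $3/4$, uniformly over the class. Take $\varphi$ to be the indicator of $\widehat d\ge2\Delta/3$, averaged over the second sample. Then $\Phi(M_{\omega_0})\ge0.75$ and $\Phi(M_0)\le0.35$, a contradiction. In both cases,
$$\mathfrak R\gtrsim(\varrho/\nu)^k\gtrsim n^{-\gamma_\varrho(\chi)}.$$

**General rank.** Reserve $r-1$ further principal components of variance at least $1/R$. In both systems, let them be independent scalar autoregressions with eigenvalues $\nu+j/R$, for $1\le j<r$. They carry no information about $\omega$, and they lower $d'$ by only $r-1$.

The two spectral measures now share $r-1$ atoms. If the remaining atoms are at ground distance $d_\eta$, then $d_\eta/r\le W_1\le W_p\le d_\eta$. The argument above applies with different constants. ∎

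### C.2 Auxiliary results

**Lemma 7.** *Identity (10) holds for every $h\in\mathcal K$ orthogonal to the background and every word of length $m<d'$.*

*Proof.* Choose a further background vector $g$ and set $\Omega=hg^\top-gh^\top$. This matrix generates rotations of $\mathcal K$. By invariance,
$$D\Phi(N)\big[[\Omega,N]\big]=0\qquad\text{for all }\|N\|<1.$$
Let $E_0,\dots,E_m$ be the edges of the path for $w$, with $g$ as terminal vector. Differentiating in these directions at $N=M$ gives
$$D^{m+2}\Phi(M)\big[E_0,\dots,E_m,[\Omega,M]\big]+\sum_iD^{m+1}\Phi(M)\big[E_0,\dots,[\Omega,E_i],\dots,E_m\big]=0.$$

We have $[\Omega,ab^\top]=(\Omega a)b^\top+a(\Omega b)^\top$. The matrix $\Omega$ annihilates $e_2,g_1,\dots,g_m$ and sends $g$ to $h$. So the sum equals $\Psi_w(h)$.

Since $Mg=M^\top g=0$, we also have $[\Omega,M]=-g(M^\top h)^\top-(Mh)g^\top$. The first term therefore equals $-\Psi_{w+}(M^\top h)-\Psi_{w-}(Mh)$. ∎

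**Lemma 8.** *Fix an orthonormal basis containing the background vectors, and call its matrix units edges. Let $P$ range over a finite family of distinct sets of edges. Suppose that each set has exactly two non-background endpoints, counted with multiplicity. For real coefficients $t_P$,*
$$\Big|\sum_Pt_P\,D^{|P|}\Phi(M)[P]\Big|^2\le\frac1{(1-\|M\|)^2}\sum_Pt_P^2\;n(n+1)\cdots(n+|P|-1).$$

*Proof.* Let $f$ be the Gaussian density of the whole sample under $M$, and let $\Theta$ be its precision matrix. The characteristic function shows that the derivative of $f$ with respect to $M$ in the direction $ab^\top$ is
$$\sum_{i=1}^n(a\cdot\nabla_{y_i})(b\cdot\nabla_{x_i})f.$$
The sum in the statement is therefore $\mathbb E[\overline\varphi\,\mathcal Df/f]$ for a differential operator $\mathcal D$ with constant coefficients. Its square is at most $\mathbb E(\mathcal Df/f)^2$.

Differentiate the identity
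$$\mathbb E\big[f(\cdot+z)f(\cdot+z')/f^2\big]=e^{z^\top\Theta z'}$$
at $z=z'=0$. This shows that parts of $\mathcal D$ of different orders are orthogonal. It also shows that the part of order $2j$, with symmetric coefficient tensor $K$, contributes $(2j)!\,\langle K,\Theta^{\otimes2j}K\rangle$.

The matrix $\Theta$ acts as the identity on background coordinates and has norm $(1-\|M\|)^{-1}$. Each monomial has exactly two derivatives in the other coordinates. The contribution is thus at most $(1-\|M\|)^{-2}(2j)!\,\|K\|^2$.

Define
$$H=\sum_{|P|=j}t_P\operatorname{Sym}\Big(\bigotimes_{E\in P}E\Big)\in(\mathbb R^{d\times d})^{\otimes j}.$$
Since the edge sets are distinct, $j!\,\|H\|^2=\sum_{|P|=j}t_P^2$.

The quantity $(2j)!\,\|K\|^2$ is a sum over matchings between two copies of the derivatives. A nonzero matching consists of a permutation $\sigma$ of the $y$-derivatives and a permutation $\sigma'$ of the $x$-derivatives. Summing over sample indices gives $n^{\operatorname{cyc}(\sigma^{-1}\sigma')}$, where $\operatorname{cyc}$ counts cycles. Summing over coordinates gives the inner product of $H$ with a rearrangement of itself, which is at most $\|H\|^2$ in modulus.

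Since $\sum_\sigma n^{\operatorname{cyc}(\sigma)}=n(n+1)\cdots(n+j-1)$, we obtain
$$(2j)!\,\|K\|^2\le n(n+1)\cdots(n+j-1)\sum_{|P|=j}t_P^2.$$
Summing over $j$ proves the lemma. ∎

## D Proof for an unknown invariant law

We prove Theorem 4.

**The diffusions.** For a small constant $\theta>0$, let
$$M_\pm=\Big[\operatorname{diag}(\nu,\rho/3,\rho/2)+\theta\big(e_3e_1^\top\pm e_2e_3^\top\big)\Big]\oplus(\rho/d)I_{d-3}.$$
By continuity in the $3\times3$ block, $\theta$ can be chosen from $\nu$ and $\rho$ alone so that $\theta\le\rho/2$ and $H_\pm=\log M_\pm$ satisfies $H_\pm+H_\pm^\top\prec0$. The elliptic diffusion
$$dx_t=H_\pm x_t\,dt+(-H_\pm-H_\pm^\top)^{1/2}dW_t$$
has invariant law $N(0,I)$, and its transition at lag one is (1) with $M=M_\pm$.

Write $x=(z,w,u,g)$ with $g\in\mathbb R^{d-3}$. The observed state is the invertible linear image
$$X=\big(z,\ w,\ \sigma(u+b^\top g),\ \sigma g\big).$$
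The vector $b$ is drawn once, uniformly from a ball of radius $s$. We choose $s$ first and $\sigma>0$ afterwards.

**Indistinguishability.** Let $\mathbf G$ be the $2n\times(d-3)$ matrix of all sampled values of $g$, and let $\mathbf u$ be the vector of sampled values of $u$. Since $d-3\ge2n$, the matrix $\mathbf G$ has full row rank almost surely. Up to the factor $\sigma$, the observations of the third coordinate are
$$\mathbf u+\mathbf Gb=\mathbf G(b+\mathbf G^\dagger\mathbf u).$$

As $s\to\infty$, the total variation distance between $b$ and any fixed translate of $b$ tends to zero. By dominated convergence, the data become close in total variation to the data obtained by deleting $\mathbf u$.

The law of the latter does not depend on the sign. Indeed, the upper $2\times2$ blocks of $M_\pm$ agree, and $(\mathbf G,b)$ is independent of the first three coordinates of $x$. Fix $s$ so large that the two mixtures are within $1/4$ in total variation. This choice does not depend on $\sigma$.

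**The assumptions.** The covariance is $I_2\oplus\Sigma'$ with $\|\Sigma'\|\le\sigma^2(1+s)^2$. For small $\sigma$, it meets the bounds in (B1) for every $b$. Symmetric whitening conjugates $M_\pm$ by an orthogonal matrix that fixes $e_1$ and $e_2$. So (B2) and (B3) hold with $a_1=e_1$, and (B4) holds because $\|M_\pm\|_F\le2$.

The $L^2$ spectrum of an elliptic Ornstein–Uhlenbeck generator with stable drift consists of the nonnegative integer combinations of the drift eigenvalues. Its eigenfunctions are polynomials, and its eigenvalues are semisimple when the drift is diagonalizable (Metafune et al., 2002).

Here the drift is diagonalizable. The two eigenvalues closest to the origin are $0$ and $\log\nu$, with eigenfunctions $1$ and $z$, and they are separated from the rest by a fixed gap. The range of the truncated generator is spanned by $z$. This observable lies in the linear RKHS and is an eigenvector of the covariance with eigenvalue one. Assumptions (A1)–(A3) of Germain et al. (2025) therefore hold, as do their source and decay conditions, with uniform constants.

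**Separation.** For every $b$, we have $\psi=e_1$ and
$$\xi_\pm=\Big(1,\ \pm\frac{\theta^2}{(\nu-\rho/2)(\nu-\rho/3)},\ \frac{\sigma\theta}{\nu-\rho/2},\ 0\Big).$$
Take as second system the one with sign $+$ and $b=0$, and assume $\sigma\le1$. By (2), the distance is $0$ under the sign $+$. Under the sign $-$, it is at least $3c$ for a constant $c>0$.

An estimator with error at most $c$ with probability $3/4$ on every such pair would separate the two mixtures by at least $1/2$ in total variation. This contradicts the choice of $s$. ∎
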